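\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\bar\delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}

\title{Exact Minimax Risk in High-Dimensional Errors-in-variables Models with Bounded Errors of Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse linear regression when the design is observed with independent zero-mean errors that are bounded by $\bd$ and whose distributions, including their variances, are unknown. Existing risk bounds for general designs contain a term of order $\bd^2$ that does not decrease with the sample size $n$. We show that this term can be driven to zero if the errors are identically distributed within each column and the regression noise has constant variance. A polynomial-time estimator is uniformly consistent over well-conditioned designs, Gaussian ones included, without replicates, instruments or a pilot estimator of the variances. It attains the minimax rate for sparsity up to nearly $n^{1/3}$, and the exact minimax constant when the sparsity and the logarithm of the dimension are $n^{o(1)}$. For fixed $\bd$, the minimax $\ell_2$-risk is then equivalent to $R\bd^2\log\log n/(4\lambda\log n)$, where $R$ bounds the norm of the parameter and $\lambda$ is the restricted eigenvalue. For polynomially small $\bd$, the constant jumps at $\bd=n^{-1/8},n^{-1/12},n^{-1/16},\dots$, and its values are given by the largest zeros of the Hermite polynomials. The term $\bd^2$ becomes unavoidable if either homogeneity assumption is dropped, or if the sparsity reaches $\bd^2\sqrt n$.
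\end{abstract}

\section{Introduction}

Suppose that $y\in\R^n$ and an $n\times p$ matrix $Z$ are observed, with
\begin{eqnarray*}
y&=&X\theta^*+\xi,\\
Z&=&X+W.
\end{eqnarray*}
The design $X$ is hidden, $\xi$ and $W$ are random errors, and $\theta^*\in\R^p$ has at most $s$ non-zero coordinates. The dimension $p$ may far exceed $n$. How well $\theta^*$ can be estimated depends on what is known about $W$.

If one knows only that $|W|_\infty\le\bd$, the Matrix Uncertainty (MU) selector of Rosenbaum and Tsybakov \cite{RT1} has an error bound with a term linear in $\bd$. If the entries of $W$ are independent and centered, and their variances are known or accurately estimated, the bias of $Z^TZ$ can be compensated. One then obtains
\[
|\hat\theta-\theta^*|_2\le C\sqrt{\frac{s\log p}{n}}\,(|\theta^*|_2+1),
\]
see \cite{BRT1}, and \cite{RT2,LW,DZ,BCKRT} for related procedures.

Belloni, Rosenbaum and Tsybakov \cite{BRT2} considered the situation in between: the errors are independent, centered and bounded by $\bd$, and no estimator of their variances is available. Their $\{\ell_1,\ell_2,\ell_\infty\}$-MU selector satisfies
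\begin{equation}\label{old}
|\hat\theta-\theta^*|_2\le C\sqrt{\frac{s\log p}{n}}\,(|\theta^*|_2+1)+C\sqrt s\,\bd^2|\theta^*|_\infty
\end{equation}
under sensitivity conditions on $X$, provided that $s\bd^2$ and $s\sqrt{(\log p)/n}$ are small. The last term is harmless for $\bd$ up to about $n^{-1/4}$, but it does not vanish for fixed $\bd$. It is natural to ask whether it is the true price of not knowing the variances.

The classical theory does not settle this question. Reiers{\o}l \cite{Rei} for $p=1$, and Ben-Moshe \cite{BM} for fixed $p$ and non-zero coefficients, showed that identification fails exactly when a Gaussian component can be moved between the design and the errors. Bounded errors have no Gaussian component, which suggests that consistent estimation may be possible. However, the estimators of this theory \cite{Geary,BR,BM} require a non-Gaussian design, and their guarantees are not uniform as the design approaches a Gaussian one. The deconvolution results of \cite{GLL} require a signal with tails lighter than Gaussian. To our knowledge, the minimax risk under bounded errors has not been determined even for $p=1$.

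This paper determines it in high dimension. Assume that each column of $W$ has identically distributed entries and that the $\xi_i$ have a common unknown variance. Let $\cR_n$ be the minimax $\ell_2$-risk over $|\theta^*|_2\le R$ and over designs with restricted eigenvalue $\lambda\ge2\bd^2$; the class is defined precisely in Section \ref{sec:minimax}. If $p\ge n$ and $s^3\log p\le n^{1-c}$ for some $c>0$, we prove that
\begin{equation}\label{rate}
\cR_n\asymp\sqrt{\frac{s\log p}{n}}+\bd^2\min\Big\{1,\frac{\log(\bd^{-2}\log n)}{\log n}\Big\}.
\end{equation}
In particular, uniform consistency does not require $\bd\to0$. If $s\log(np)=n^{o(1)}$, we also find the constant. Writing $h_m$ for the largest zero of the $m$th Hermite polynomial, we have
\begin{equation}\label{exact}
\cR_n\sim
\begin{cases}
\dfrac{R\bd^2}{2\lambda h_m^2}&\text{if }\bd=n^{-\alpha},\ \ \dfrac1{4m}<\alpha<\dfrac1{4(m-1)},\ \ m=2,3,\dots,\\[3mm]
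\dfrac{R\bd^2}{4\lambda}\,\dfrac{\log\log n}{\log n}&\text{if }\bd\text{ is fixed}.
\end{cases}
\end{equation}
Thus the threshold $n^{-1/4}$ that appears in \cite{BRT2} is the first of the transitions $n^{-1/4},n^{-1/8},n^{-1/12},\dots$ A single estimator, computed by polynomially many linear and convex quadratic programs, attains \eqref{rate} and \eqref{exact}.

The construction rests on two observations. The first concerns linear moment conditions of the type used in \cite{Geary,BM}. These conditions may say nothing about $\theta^*$. Nevertheless, by a symmetry argument, \emph{any} solution $\theta$ of them, however far from $\theta^*$, reveals the cumulants of order at least three of the $j$th error, provided that $\theta_j\theta_j^*$ is not too small. No assumption on the shape of the design is needed for this. The second observation is a sharp inequality: for a law on $[-\bd,\bd]$, the mean and the cumulants of orders $3,\dots,2m-2$ determine the variance up to $\bd^2/h_m^2$.

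The idea of recovering the variance of a bounded law from its higher cumulants is due to Kotekal \cite{Kot}. He used it to obtain the rate $\log\log n/\log n$ for the noise variance in the normal means model with bounded means. Gauss quadrature and moment matching, which enter our lower bound, are standard tools for Gaussian mixtures \cite{Lin,WY}. What we add is the reduction of regression with an arbitrary design to such a moment problem, the exact solution of that problem, and an algorithm that copes with the coordinates where the reduction fails.

Section \ref{sec:assump} states the assumptions and two stochastic bounds. Section \ref{sec:est} defines and analyzes the estimator. The minimax risk is computed in Section \ref{sec:minimax}, and Section \ref{sec:limits} shows when the term $\bd^2$ cannot be reduced. Auxiliary lemmas are proved in the Appendix.

\section{Notation, assumptions, and preliminary lemmas}\label{sec:assump}

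\subsection{Notation}

We write $|\cdot|_q$ for the entrywise $\ell_q$-norm and $e_j$ for the $j$th basis vector. The vector $\theta_J$ agrees with $\theta$ on $J$ and vanishes elsewhere. For a probability measure $\nu$ on $\R$, let $\psi_\nu(t)=\log\int e^{tx}d\nu(x)$. A variable with law $\nu$ is sub-gaussian with variance parameter $\sigma^2$ if $\psi_\nu(t)\le\sigma^2t^2/2$ for all $t$. A vector is sub-gaussian if all its projections on unit vectors are.

The positive numbers $\lambda,\Lambda,\sigma,R$ are fixed, while $p$, $s\le p$, $\bd$ and $B$ may depend on $n$. We set
\[
r=\sqrt{\frac{s\log(np)}{n}},\qquad \beta=\frac{\log n}{\log\log n},
\]
and assume throughout that $r\to0$ and that $n$ is large enough. Note that $e^\beta=n^{o(1)}$ and that $e^\beta$ exceeds every power of $\log n$. Positive constants $c,C$ depend only on fixed quantities and may change from line to line. All $o(1)$ terms are uniform over the models considered.

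Let $\He_m$ be the monic orthogonal polynomial of degree $m$ for $\cN(0,1)$, and let $h_m$ be its largest zero. For instance, $h_2^2=1$, $h_3^2=3$ and $h_4^2=3+\sqrt6$. It is classical \cite{Sz} that $m-1\le h_m^2\le4m$ and $h_m^2\sim4m$. Put
\[
v_m=\bd^2/h_m^2.
\]

\subsection{Design matrix and parameter}

Let $\Psi=X^TX/n$.
\begin{itemize}\itshape
\item[(A1)] The matrix $X$ is deterministic and $|X|_\infty\le B$, where $\sqrt{\log n}\le B\le n$. Moreover,
\begin{equation}\label{RE}
\Delta^T\Psi\Delta\ge\lambda|\Delta|_2^2-\frac rs|\Delta|_1^2\ \text{ for all }\Delta,\qquad
\Delta^T\Psi\Delta\le\Lambda|\Delta|_2^2\ \text{ for $s$-sparse }\Delta.
\end{equation}
\item[(A2)] The vector $\theta^*$ is $s$-sparse and $|\theta^*|_2\le R$.
\end{itemize}
Condition \eqref{RE} is a restricted eigenvalue condition of the form used in \cite{LW}. By Lemma \ref{lem:design}, well-conditioned sub-gaussian random designs satisfy it with probability tending to one. For such designs one can take $B=C\sqrt{\log(np)}$.

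\subsection{Disturbances}

\begin{itemize}\itshape
\item[(A3)] The $\xi_i$ are independent, centered and sub-gaussian with variance parameter $\sigma^2$. They have a common variance.
\item[(A4)] The entries of $W$ are independent and centered, and $W$ is independent of $\xi$. The entries of column $j$ have a common law $\nu_j$ on $[-\bd,\bd]$, where $0<\bd^2\le\lambda/2$.
\end{itemize}
The laws $\nu_j$ and the variance of $\xi_i$ are unknown. Let $\sigma_j^2$ be the variance of $\nu_j$, and define
\[
D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2),\qquad g_j(t)=\psi_{\nu_j}''(t)-\sigma_j^2.
\]
The derivatives of $g_j$ at zero are the cumulants of $\nu_j$ of order at least three.

\subsection{Bounds on the stochastic error terms}

The first lemma is standard. Let $\Xi=\frac1nZ^TZ-\Psi-D$ and $f=\frac1nZ^T(Z\theta^*-y)-D\theta^*$.

\begin{lemma}\label{lem:std}
Under (A1)--(A4), with probability at least $1-C/n$,
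\[
|f|_\infty\le Cr/\sqrt s\qquad\text{and}\qquad|\Delta^T\Xi\Delta|\le Cr\big(|\Delta|_2^2+|\Delta|_1^2/s\big)\ \text{ for all }\Delta\in\R^p.
\]
\end{lemma}

The second lemma concerns exponentially reweighted covariance matrices. Define the vectors
\[
u_i=(Z_{i1},\dots,Z_{ip},\,y_i/\sqrt s)^T,\qquad\bar\theta=(\theta_1,\dots,\theta_p,\,-\sqrt s)^T
\]
in $\R^{p+1}$. For $j\le p$ and $t\in\R$, let $\pi_i=e^{tZ_{ij}}/\sum_le^{tZ_{lj}}$ and
\[
S_j(t)=\sum_i\pi_iu_iu_i^T-\Big(\sum_i\pi_iu_i\Big)\Big(\sum_i\pi_iu_i\Big)^T,\qquad M_j(t)=S_j(t)-S_j(0).
\]
The matrices $M_j(t)$ are observable and symmetric. We use the grid and thresholds
\[
T=\frac{\beta}{2B},\qquad\cT=\{kT/n:\ k=-n,\dots,n\},\qquad
\tau=Be^{7\beta}\sqrt{\frac{\log(np)}n},\qquad\varepsilon=e^{8\beta}\sqrt{\frac{s^3\log(np)}n}.
\]

\begin{lemma}\label{lem:tilt}
Under (A1)--(A4), with probability at least $1-C/n$,
\[
\big|M_j(t)\bar\theta^*-g_j(t)\theta^*_je_j\big|_\infty\le\tau\qquad\text{for all }j\le p,\ t\in\cT.
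\]
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Self-compensated MU selector}\label{sec:est}

The estimator compensates the bias of $Z^TZ$ as in \cite{RT2}, but it computes the compensating matrix from the current value of $\theta$. It is built in three stages.

\medskip\noindent\emph{The feasible set.} Let $\cC$ be the polytope
\[
\cC=\big\{\theta\in\R^p:\ |\theta|_1\le R\sqrt s,\ \ |(M_j(t)\bar\theta)_a|\le\tau\ \text{ for all }j\le p,\ t\in\cT,\ a\in\{1,\dots,p+1\}\setminus\{j\}\big\}.
\]
If $\cC$ is empty, we set $\hat\theta=0$.

\medskip\noindent\emph{The compensating matrix.} Let $\theta\in\cC$ and $\theta_j\ne0$. Put $\hat g_j(t)=(M_j(t)\bar\theta)_j/\theta_j$ for $t\in\cT$, extend $\hat g_j$ to $[-T,T]$ by linear interpolation, and let
\[
\hat G_j(t)=\int_0^t(t-x)\hat g_j(x)\,dx.
\]
Call $v\in\{k\bd^2/n:k=0,\dots,n\}$ \emph{admissible} if some probability measure $\nu$ on $\{k\bd/n:k=-n,\dots,n\}$ satisfies
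\begin{equation}\label{adm}
\big|\psi_\nu(t)-vt^2/2-\hat G_j(t)\big|\le\varepsilon\qquad\text{for all }t\in\cT.
\end{equation}
After exponentiation, these constraints are linear in $\nu$. Let $\hat\sigma_j^2(\theta)$ be the midpoint of the smallest and the largest admissible values. If there is no admissible value, or if $\theta_j=0$, let $\hat\sigma_j^2(\theta)=0$. Write $\widehat D(\theta)$ for the diagonal matrix with entries $\hat\sigma_j^2(\theta)$.

\medskip\noindent\emph{The iteration.} With $\mu=C_0\sqrt{\log(np)/n}$ for a constant $C_0$, let
\[
\Phi(\theta)=\tfrac1nZ^T(Z\theta-y)-\widehat D(\theta)\theta+\mu\,\mathrm{sign}(\theta).
\]
On $\cC$, the norm $|\Phi|_2$ is at most $A=\sqrt p\,\{(|\frac1nZ^TZ|_\infty+\bd^2)R\sqrt s+|\frac1nZ^Ty|_\infty+\mu\}$. Let $\Pi$ be the Euclidean projection onto $\cC$, and set $\gamma=r^2/A^2$ and $N=\lceil R^2A^2/r^4\rceil$. The \emph{self-compensated MU selector} is
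\[
\hat\theta=\frac1N\sum_{k=0}^{N-1}\theta^k,\qquad\text{where}\quad\theta^0=\Pi(0),\quad\theta^{k+1}=\Pi\big(\theta^k-\gamma\Phi(\theta^k)\big).
\]
Each iteration requires $p(n+1)$ linear programs and one convex quadratic program, and $N$ is polynomial in $n$, $p$ and $|y|_\infty$. The estimator uses the upper bounds $s,R,B,\bd$. It does not depend on the integer $m$ in the next theorem.

\begin{theorem}\label{th:upper}
Let (A1)--(A4) hold and let $C_0$ be large enough, depending on $\lambda,\Lambda,\sigma,R$. Fix $c_0>0$. Let $m=m_n\ge2$ be integers such that, for each $n$, either $m=2$ or
\begin{equation}\label{cond}
s^3\log(np)\,(B/\bd)^{4(m-1)}\le n^{1-c_0}.
\end{equation}
Then, with probability at least $1-C/n$,
\begin{equation}\label{upper}
|\hat\theta-\theta^*|_2\le(1+o(1))\,\frac{v_m|\theta^*|_2}{2\sqrt{\lambda(\lambda-v_m)}}+\frac{C\bd^2}{\log^2n}+C\sqrt{\frac{s\log(np)}{n}}.
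\end{equation}
\end{theorem}

Since $B^2/\bd^2\ge(2/\lambda)\log n$, the assumption implies $m\le\beta$ for large $n$. Hence the middle term of \eqref{upper} is $o(v_m)$.

\begin{proof}
The argument has four steps, all on the intersection of the events of Lemmas \ref{lem:std} and \ref{lem:tilt}. On this event $\theta^*\in\cC$. Let $J$ be the support of $\theta^*$. In Steps 1--3, $\theta$ is an arbitrary point of $\cC$, $\Delta=\theta-\theta^*$, and
\[
J_1=\big\{j:\ |\theta_j\theta_j^*|\ge1/(s\log^4n)\big\}\subset J.
\]

\noindent\emph{Step 1: every feasible point recovers $g_j$ on $J_1$.} Let $j\in J_1$ and $t\in\cT$. The definitions of $\cC$ and $\hat g_j$ give $|M_j(t)\bar\theta-\hat g_j(t)\theta_je_j|_\infty\le\tau$. Together with Lemma \ref{lem:tilt}, this yields
\[
\big|\bar\theta^{*T}M_j(t)\bar\theta-\hat g_j(t)\theta_j\theta_j^*\big|\le\tau|\bar\theta^*|_1,\qquad
\big|\bar\theta^TM_j(t)\bar\theta^*-g_j(t)\theta_j\theta_j^*\big|\le\tau|\bar\theta|_1.
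\]
The two bilinear forms are equal because $M_j(t)$ is symmetric. Therefore
\begin{equation}\label{symm}
|\theta_j\theta_j^*|\,|\hat g_j(t)-g_j(t)|\le2(R+1)\sqrt s\,\tau.
\end{equation}

\noindent\emph{Step 2: the variances on $J_1$.} Let $j\in J_1$. The derivative $g_j'(t)$ is the third central moment of a law on $[-\bd,\bd]$, so it is bounded by a constant. By \eqref{symm}, $|\hat g_j-g_j|\le C(s^{3/2}\tau\log^4n+T/n)$ on $[-T,T]$. Integrating twice and using $T^2B\le\beta^2$, we get
\[
\big|\hat G_j(t)-\psi_{\nu_j}(t)+\sigma_j^2t^2/2\big|\le CT^2\big(s^{3/2}\tau\log^4n+T/n\big)\le\varepsilon/2,\qquad|t|\le T.
\]
Rounding $\nu_j$ and $\sigma_j^2$ to their grids changes the left side by at most $(\bd T+\bd^2T^2)/n\le\varepsilon/2$. So some admissible value lies within $\bd^2/n$ of $\sigma_j^2$.

Let $v_-\le v_+$ be the extreme admissible values, and let $\nu_-,\nu_+$ be corresponding measures. By \eqref{adm},
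\[
\big|\psi_{\nu_+}(t)-\psi_{\nu_-}(t)-(v_+-v_-)t^2/2\big|\le2\varepsilon,\qquad t\in\cT.
\]
Lemma \ref{lem:laplace} in the Appendix gives $v_+-v_-\le(1+o(1))v_m$. Since $\bd^2/n=o(v_m)$, there is a deterministic $b=(1+o(1))v_m/2$ such that
\begin{equation}\label{var}
|\hat\sigma_j^2(\theta)-\sigma_j^2|\le b\quad(j\in J_1),\qquad|\hat\sigma_j^2(\theta)-\sigma_j^2|\le\bd^2\quad(j\notin J_1).
\end{equation}
The second bound holds because both numbers lie in $[0,\bd^2]$. As $v_m\le\lambda/2$, we have $\lambda-2b\ge\lambda/3$.

\medskip\noindent\emph{Step 3: a lower bound for $\Delta^T\Phi(\theta)$.} With $H=\widehat D(\theta)-D$, we can write
\[
\Phi(\theta)=(\Psi+\Xi)\Delta+f+\mu\,\mathrm{sign}(\theta)-H\theta.
\]
Since $|\Delta|_1\le2R\sqrt s$, condition \eqref{RE} and Lemma \ref{lem:std} give
\[
\Delta^T(\Psi+\Xi)\Delta+\Delta^Tf\ge(\lambda-Cr)|\Delta|_2^2-C(r/\sqrt s)|\Delta|_1.
\]
Also $\Delta^T\mathrm{sign}(\theta)\ge|\Delta_{J^c}|_1-|\Delta_J|_1\ge|\Delta|_1-2\sqrt s|\Delta|_2$, and $\mu=C_0r/\sqrt s$. For $C_0$ large enough, it follows that
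\begin{equation}\label{mono1}
\Delta^T\Phi(\theta)\ge(\lambda-Cr)|\Delta|_2^2-Cr|\Delta|_2-\Delta^TH\theta.
\end{equation}

Outside $J_1$ the estimated variances may be wrong, but there $\theta_j$ is controlled by $\Delta_j$. Indeed, $|\theta_j|\le|\Delta_j|+\min(|\theta_j|,|\theta_j^*|)$ for every $j$. The minimum is zero outside $J$ and at most $1/(\sqrt s\log^2n)$ on $J\setminus J_1$. By \eqref{var} and $\bd^2\le\lambda/2$,
\begin{align*}
\Delta^TH\theta&\le b|\Delta_{J_1}|_2^2+b|\theta^*|_2|\Delta_{J_1}|_2+\frac\lambda2|\Delta_{J_1^c}|_2^2+\frac{\bd^2}{\log^2n}|\Delta|_2\\
&\le\frac\lambda2|\Delta|_2^2+\frac{b^2|\theta^*|_2^2}{2(\lambda-2b)}+\frac{\bd^2}{\log^2n}|\Delta|_2.
\end{align*}
In the second line we maximized $b|\theta^*|_2x-(\lambda/2-b)x^2$ over $x$. Substituting in \eqref{mono1} and setting $\rho=Cr+\bd^2/\log^2n$, we obtain, for all $\theta\in\cC$,
\begin{equation}\label{mono}
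\Delta^T\Phi(\theta)\ge\Big(\frac\lambda2-Cr\Big)|\Delta|_2^2-\rho|\Delta|_2-\frac{b^2|\theta^*|_2^2}{2(\lambda-2b)}.
\end{equation}

\noindent\emph{Step 4: the iteration.} We use the telescoping argument of online gradient descent \cite{Zin}, which requires no regularity of $\Phi$. Let $\Delta^k=\theta^k-\theta^*$. Since $\cC$ is convex and contains $\theta^*$, we have $|\Delta^0|_2\le R$ and
\[
|\Delta^{k+1}|_2^2\le|\Delta^k|_2^2-2\gamma(\Delta^k)^T\Phi(\theta^k)+\gamma^2A^2.
\]
Summing over $k$ gives
\[
\frac1N\sum_{k<N}(\Delta^k)^T\Phi(\theta^k)\le\frac{R^2}{2\gamma N}+\frac{\gamma A^2}2\le r^2.
\]
Let $d^2=N^{-1}\sum_{k<N}|\Delta^k|_2^2$. Averaging \eqref{mono} over the iterates, we find
\[
\Big(\frac\lambda2-Cr\Big)d^2\le\rho d+\frac{b^2|\theta^*|_2^2}{2(\lambda-2b)}+r^2,
\qquad\text{so that}\qquad
d\le\frac{b|\theta^*|_2}{\sqrt{(\lambda-Cr)(\lambda-2b)}}+C\rho.
\]
By convexity $|\hat\theta-\theta^*|_2\le d$, and \eqref{upper} follows.
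\end{proof}

\begin{remark}
Let $\tilde\theta$ keep the $s$ coordinates of $\hat\theta$ that are largest in absolute value. Then $\tilde\theta-\theta^*$ is $2s$-sparse and $|\tilde\theta-\theta^*|_2\le2|\hat\theta-\theta^*|_2$. Hence
\[
|\tilde\theta-\theta^*|_q\le Cs^{1/q-1/2}|\hat\theta-\theta^*|_2\quad(1\le q\le2),\qquad
\tfrac1n|X(\tilde\theta-\theta^*)|_2^2\le8\Lambda|\hat\theta-\theta^*|_2^2.
\]
So Theorem \ref{th:upper} also bounds these losses.
\end{remark}

To compare \eqref{upper} with \eqref{old}, take first $m=2$. The bias is then of order $\bd^2$, with no need for $s\bd^2$ to be small. Now let $\bd$ be fixed, $B=n^{o(1)}$ and $s^3\log(np)\le n^{1-c}$. Then \eqref{cond} holds for some $m\to\infty$, so the right side of \eqref{upper} tends to zero, while the last term of \eqref{old} does not. This covers Gaussian designs with $\log p=n^{o(1)}$.

\section{Minimax risk}\label{sec:minimax}

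From now on $B=L\sqrt{\log n}$, with fixed $L^2\ge\max(1,16\lambda)$ and $\Lambda\ge4\lambda$. Define
\[
\cR_n=\inf_{\tilde\theta}\ \sup\ \E|\tilde\theta-\theta^*|_2,\qquad m^*=\frac{\log n}{2\log(\bd^{-2}\log n)}.
\]
The infimum is over all estimators based on $(y,Z)$. The supremum is over all $X$, $\theta^*$ and error laws that satisfy (A1)--(A4). Note that $m^*=O(\beta)$.

\begin{theorem}\label{th:minimax}
\begin{itemize}
\item[(i)] If $s^3\log(np)\le n^{1-c_1}$ for a fixed $c_1>0$, then
\[
\frac{c\,\bd^2}{1+m^*}\le\cR_n\le C\Big(r+\frac{\bd^2}{1+m^*}\Big).
\]
If also $p\ge n$, then $\cR_n\asymp r+\bd^2/(1+m^*)$.
\item[(ii)] Let $s\log(np)=n^{o(1)}$ and $\bd=n^{-\alpha+o(1)}$, where $\frac1{4m}<\alpha<\frac1{4(m-1)}$ for a fixed integer $m\ge2$. Then
\[
\cR_n=(1+o(1))\,\frac{R\bd^2}{2\lambda h_m^2}.
\]
\item[(iii)] Let $s\log(np)=n^{o(1)}$ and $\bd=n^{-o(1)}$, which includes fixed $\bd$. Then
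\[
\cR_n=(1+o(1))\,\frac{R\bd^2}{4\lambda}\,\frac{\log(\bd^{-2}\log n)}{\log n}.
\]
\end{itemize}
In each case the self-compensated MU selector attains the upper bound.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to random designs.} Our hypotheses draw $X$ at random, with independent entries and identically distributed rows. Each entry has variance at least $\lambda'$, for a fixed $\lambda'\in(\lambda,2\lambda]$, and is sub-gaussian with variance parameter $3\lambda$. We specify at most $s$ columns. In all other columns, the entries are uniform on $\{\pm\sqrt{2\lambda}\}$, and the errors and coefficients are zero.

Such a design satisfies (A1) with probability $1-o(1)$. This follows from Lemma \ref{lem:design} and the bound $\mathbb P(|X|_\infty>B)\le2ns\exp(-B^2/(6\lambda))=o(1)$. Let $d$ be the diameter of the set of hypothesized values of $\theta^*$. Projecting an estimator onto the convex hull of this set does not increase its loss and makes the loss at most $d$. Conditioning on $X$ then shows that $\cR_n$ is at least the minimax risk over the hypotheses, minus $o(d)$.

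\medskip\noindent\emph{Step 2: two hypotheses.} We claim that, for fixed $c_2>0$,
\begin{equation}\label{lower}
2\le m=O(\beta)\ \text{ and }\ m\ge(1+c_2)m^*\quad\Longrightarrow\quad\cR_n\ge(1-o(1))\frac{Rv_m}{2\lambda}.
\end{equation}
Write $v=v_m\le2\bd^2/m$. For every fixed $C'$, since $m=o(\log n)$,
\begin{equation}\label{small}
n(C'v)^{2m}\le n\Big(\frac{\bd^2}{\log n}\Big)^{2m}\Big(\frac{2C'\log n}m\Big)^{2m}\le n^{-c_2+o(1)}.
\end{equation}
In particular $v\to0$. Let $Q$ be a random variable whose law is the $m$-point Gauss quadrature of $\cN(0,1)$. It takes values in the zeros of $\He_m$, and $\E\,\He_k(Q)=0$ for $1\le k\le2m-1$. Thus $\sqrt vQ$ is centered and bounded by $\bd$.

Under the first hypothesis,
\[
\theta^*=Re_1,\qquad X_{i1}\sim\cN(0,\lambda'),\qquad W_{i1}\sim\sqrt vQ,\qquad\xi_i\sim\cN(0,\sigma^2/2).
\]
Under the second,
\[
\theta^*=\frac{R\lambda'}{\lambda'+v}e_1,\qquad X_{i1}\sim\cN(0,\lambda'+v),\qquad W_{i1}=0,\qquad
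\xi_i\sim\cN\Big(0,\frac{\sigma^2}2+\frac{R^2\lambda'v}{\lambda'+v}\Big).
\]
Both satisfy (A2)--(A4) for large $n$. Comparing covariances shows that the second law of $(Z_{i1},y_i)$ is obtained from the first by replacing $Q$ with a standard Gaussian variable.

Under the first hypothesis, $X_{i1}$ given $y_i$ is Gaussian with a constant variance $\omega^2>0$. So the $\chi^2$-divergence for one observation equals that of $\cN(0,\omega^2)*\mathrm{Law}(\sqrt vQ)$ from $\cN(0,\omega^2+v)$. We expand the likelihood ratio in Hermite polynomials. Using $\E\,\He_k(ax+\sqrt{1-a^2}\,G)=a^k\He_k(x)$ for standard Gaussian $G$, we get
\[
\chi^2=\sum_{k\ge2m}\Big(\frac v{\omega^2+v}\Big)^k\frac{(\E\,\He_k(Q))^2}{k!}\le C\Big(\frac{ev}{\omega^2}\Big)^{2m}.
\]
The inequality follows from Cram\'er's bound $|\He_k(x)|\le C\sqrt{k!}\,e^{x^2/4}$ and $Q^2\le4m$. By \eqref{small}, $n\chi^2\to0$, so the total variation distance between the two laws of the sample tends to zero.

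The two parameters are at distance $d=Rv/(\lambda'+v)$. Le Cam's two-point bound \cite{Tsy} and Step 1 give $\cR_n\ge(1-o(1))d/2$. Letting $\lambda'$ decrease to $\lambda$ proves \eqref{lower}.

\medskip\noindent\emph{Step 3: choice of $m$.} The loss of $\hat\theta$ never exceeds $2R\sqrt s$, and $\sqrt s/n=o(r)$. Hence \eqref{upper} also holds in expectation. Moreover, for $m=O(\beta)$,
\[
(B/\bd)^{4(m-1)}=n^{(m-1)/m^*+o(1)}.
\]

For (i), apply Theorem \ref{th:upper} with $m=\max(2,\lfloor c_1m^*/2\rfloor)$, and \eqref{lower} with $m=\max(2,\lceil2m^*\rceil)$. In both cases $v_m\asymp\bd^2/(1+m^*)$. If $p\ge n$, then $\log(p/s)\asymp\log(np)$, and $\cR_n\ge cr$ is the usual bound for sparse regression \cite{RWY}. Indeed, fix one $X$ satisfying (A1), and take $W=0$ and $\xi_i\sim\cN(0,\sigma^2)$. There are $\exp(cs\log(p/s))$ $s$-sparse vectors of norm $ar$ at mutual distances at least $car$. By \eqref{RE}, their Kullback--Leibler divergences are at most $Cna^2r^2$. Fano's inequality applies when $a$ is a small constant.

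For (ii), $m^*\to1/(4\alpha)\in(m-1,m)$. So Theorem \ref{th:upper} and \eqref{lower} apply with the same $m$. The two bounds agree because $v_m\to0$ and $r=n^{-1/2+o(1)}=o(v_m)$.

For (iii), $m^*\to\infty$ and $r=o(\bd^2/m^*)$. Apply Theorem \ref{th:upper} with $m=\lfloor(1-c_2)m^*\rfloor$ and \eqref{lower} with $m=\lceil(1+c_2)m^*\rceil$. Since $h_m^2\sim4m$ and $c_2>0$ is arbitrary, $\cR_n\sim R\bd^2/(8\lambda m^*)$.
\end{proof}

\section{When the term $\bd^2$ cannot be reduced}\label{sec:limits}

The analysis in \cite{BRT2} allows the laws of the errors to vary with $i$. Parts (a) and (b) below show that a term of order $\bd^2$ is unavoidable in that generality, so neither of our two homogeneity assumptions can be dropped. Part (c) shows that the sparsity must also be restricted.

\begin{theorem}\label{th:limits}
The minimax risk is at least $c\bd^2$ in each of the following cases:
\begin{itemize}
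\item[(a)] the requirement of a common variance is removed from (A3);
\item[(b)] the requirement of a common law within each column is removed from (A4);
\item[(c)] all of (A1)--(A4) are kept, and $s\ge\bd^2\sqrt n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $K=\lceil8\lambda/\bd^2\rceil$ and let $U_1,\dots,U_{K+1}$ be independent and uniform on $\{\pm\bd/2\}$. Put
\[
S=U_1+\dots+U_K,\qquad S'=S+U_{K+1},\qquad V=(1+1/K)S-S'=S/K-U_{K+1}.
\]
Then $|V|\le\bd$, and $\E[V\mid S']=0$ by exchangeability. Each of $S$, $S'$ and $(1+1/K)S$ has variance at least $2\lambda$ and is sub-gaussian with variance parameter $3\lambda$. So Step 1 of the preceding proof applies. Below, different entries use independent copies of these variables.

For (a) and (b), let $a=\min(R/2,\sigma/\sqrt\lambda)$. We list two choices of $(X_{i1},W_{i1},\theta_1^*,\xi_i)$ in each case:
\begin{align*}
\text{(a)}\quad&\big(S,\ U_{K+1},\ a(1+1/K),\ 0\big)&&\text{and}\quad\big(S',\ 0,\ a,\ aV\big);\\
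\text{(b)}\quad&\big(S',\ V,\ a,\ 0\big)&&\text{and}\quad\big((1+1/K)S,\ 0,\ aK/(K+1),\ aU_{K+1}\big).
\end{align*}
Conditionally on $X$, each choice satisfies the relaxed assumptions. The two choices give the same $(Z_{i1},y_i)$, while their parameters differ by at least $a/(K+1)\ge c\bd^2$.

For (c), let $a=R/(2\sqrt s)$ and $\omega\in\{0,1\}^s$. For $j\le s$, put $\theta_j^*=a(1+\omega_j/K)$. Let $(X_{ij},W_{ij})$ be a copy of $(S',0)$ if $\omega_j=0$, and of $(S,U_{K+1})$ if $\omega_j=1$. Take $\xi_i\sim\cN(0,\sigma^2)$. Then
\[
Z_{ij}=S'_{ij},\qquad y_i=a\sum_{j\le s}S'_{ij}+a\sum_{j\le s}\omega_jV_{ij}+\xi_i.
\]
Consider two values of $\omega$ that differ only at $j$. Condition on $Z$ and on all $V_{il}$ with $l\ne j$; their joint law does not depend on $\omega$. Up to a common shift, the two laws of $y_i$ are those of $aV_{ij}+\xi_i$ and $\xi_i$. Let $V_{ij}'$ be a conditionally independent copy of $V_{ij}$. The product $V_{ij}V_{ij}'$ is conditionally centered and bounded by $\bd^2$, so Hoeffding's lemma gives
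\[
1+\chi^2=\E\big[\exp(a^2V_{ij}V_{ij}'/\sigma^2)\mid Z\big]\le\exp\big(a^4\bd^4/(2\sigma^4)\big).
\]
The Kullback--Leibler divergence between the two laws of the sample is therefore at most $Cn\bd^4/s^2\le C$. By Assouad's lemma \cite{Tsy}, the $\ell_1$-risk on the first $s$ coordinates is at least $csa/K$. Hence the $\ell_2$-risk is at least a constant times the diameter $a\sqrt s/K=R/(2K)\ge c\bd^2$.
\end{proof}

\begin{remark}
Some bound on $\bd^2/\lambda$ is also needed. Let $F,U_1,U_2$ be independent and uniform on $\{\pm\bd\}$, and observe $(F+U_1,F+U_2)$ and $RF+\xi$. This arises from the design $(F,F+U_2)$ with $\theta^*=Re_1$, and also from the design $(F+U_1,F)$ with $\theta^*=Re_2$. Both covariance matrices have smallest eigenvalue above $\bd^2/3$. So identification can fail when $\bd^2=3\lambda$.
\end{remark}

\begin{remark}
For fixed $\bd$ and $\log p=n^{o(1)}$, uniform consistency holds for $s\le n^{1/3-c}$ and fails for $s\ge\bd^2\sqrt n$. We do not determine the threshold between these two orders. We also leave open the exact constant for polynomially growing $s$ and at the transition points $\alpha=1/(4m)$.
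\end{remark}

\section*{Appendix: Auxiliary lemmas}

\begin{lemma}\label{lem:hermite}
Let $m\ge2$ and $v>0$, and let $\nu,\nu'$ be probability measures on $[-1,1]$. Suppose that the moments of orders $1,\dots,2m-2$ of $\nu$ and of $\rho=\nu'*\cN(0,v)$ differ by at most $\zeta$, and that $\eta=e^{10m}\zeta<1$. Then
\[
v\le\frac{1+\eta}{1-\eta}\cdot\frac1{h_m^2}.
\]
\end{lemma}

For $\zeta=0$ the bound is attained when $\nu'$ is the point mass at zero and $\nu$ is the $m$-point Gauss quadrature of $\cN(0,h_m^{-2})$.

\begin{proof}
We may assume that $v\ge h_m^{-2}\ge1/(4m)$. Let $P$ be a polynomial of degree $k\le m-1$, and write $\|P\|_\rho$ for its norm in $L^2(\rho)$. For $a\in[-1,1]$, expand
\[
P(x)=\sum_{l\le k}c_l\,\He_l\big((x-a)/\sqrt v\big)/\sqrt{l!}.
\]
In $L^2(\cN(a,v))$, the squared norms of $P$ and $P'$ are $\sum c_l^2$ and $\sum lc_l^2/v$. Integrating over $a$ with respect to $\nu'$ gives
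\begin{equation}\label{markov}
\|P'\|_\rho^2\le(k/v)\|P\|_\rho^2.
\end{equation}

We next transfer this inequality to $\nu$. Choose $a\in[-1,1]$ with $\sum c_l^2\le\|P\|_\rho^2$. Let $\He_l^+$ be obtained from $\He_l$ by taking absolute values of the coefficients, so that $\sum_l\He_l^+(x)z^l/l!=e^{xz+z^2/2}$. Taking $z=\sqrt m$ shows that, for $l\le m$,
\[
\He_l^+(4\sqrt m)/\sqrt{l!}\le\sqrt{l!}\,m^{-l/2}e^{9m/2}\le e^{9m/2}.
\]
Since $(1+|a|)/\sqrt v\le4\sqrt m$, the absolute values of the monomial coefficients of $P$ sum to at most $\sqrt m\,e^{9m/2}\|P\|_\rho$. The moment assumption then gives $\big|\|P\|_\nu^2-\|P\|_\rho^2\big|\le\eta\|P\|_\rho^2$. The same holds for $P'$. With $v'=v(1-\eta)/(1+\eta)$, inequality \eqref{markov} yields
\begin{equation}\label{markov2}
\|P'\|_\nu^2\le(k/v')\|P\|_\nu^2.
\end{equation}

The comparison of norms also shows that $\nu$ has orthonormal polynomials $q_0,\dots,q_{m-1}$, with positive leading coefficients $\gamma_k$. Let $a_k=\int xq_{k-1}q_k\,d\nu=\gamma_{k-1}/\gamma_k$. The coefficient of $q_{k-1}$ in the expansion of $q_k'$ is $k/a_k$. By \eqref{markov2}, $k^2/a_k^2\le k/v'$, that is,
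\[
a_k\ge\sqrt{kv'},\qquad1\le k\le m-1.
\]

The symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$ has characteristic polynomial $\He_m$. Let $(w_0,\dots,w_{m-1})$ be its non-negative unit eigenvector for the eigenvalue $h_m$. Then $h_m=2\sum_k\sqrt k\,w_{k-1}w_k$. The polynomials $P_\pm=\sum_k(\pm1)^kw_kq_k$ have unit norm in $L^2(\nu)$. Since $\nu$ is supported on $[-1,1]$, the three-term recurrence gives
\[
2\ge\int x(P_+^2-P_-^2)\,d\nu=4\sum_{k=1}^{m-1}a_kw_{k-1}w_k\ge2\sqrt{v'}\,h_m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $m$ be as in Theorem \ref{th:upper}. Let $\nu,\nu'$ be probability measures on $[-\bd,\bd]$ and let $0\le v\le\bd^2$. If $|\psi_\nu(t)-\psi_{\nu'}(t)-vt^2/2|\le2\varepsilon$ for all $t\in\cT$, then $v\le(1+o(1))v_m$, uniformly in $\nu$ and $\nu'$.
\end{lemma}

\begin{proof}
Since $v_2=\bd^2$, we may assume that \eqref{cond} holds. Then $\varepsilon\to0$ and $m\le\beta$. The function in the hypothesis has derivative bounded by $2\bd+\bd^2T$ on $[-T,T]$, so it is bounded by $3\varepsilon$ on this interval.

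Consider the entire function
\[
F(t)=\int e^{tx}d\nu(x)-e^{vt^2/2}\int e^{tx}d\nu'(x).
\]
Its derivative $F^{(k)}(0)$ is the difference of the $k$th moments of $\nu$ and $\nu'*\cN(0,v)$. Since $B\ge\sqrt{\log n}$, we have $T+T^2=o(\beta)$. Consequently $|F|\le e^{\bd T}(e^{3\varepsilon}-1)\le\varepsilon e^\beta$ on $[-T,T]$, and $|F|\le e^\beta$ on the complex circle of radius $eT$.

Let $P$ be the Taylor polynomial of $F$ of degree $K=\lceil\log n\rceil$. Cauchy's estimates give $|F-P|\le e^\beta\sum_{k>K}e^{-k}\le e^\beta/n$ on $[-T,T]$. Hence $|P|\le2\varepsilon e^\beta$ there. V.~Markov's coefficient inequality implies that $|P^{(k)}(0)|\le(K/T)^k\max_{[-T,T]}|P|$ for every polynomial of degree at most $K$. As $2m-2\le K$ and $K/T\le3B\log\log n$, we get from \eqref{cond}
\[
\max_{k\le2m-2}\frac{|F^{(k)}(0)|}{\bd^k}\le2\varepsilon e^\beta\Big(\frac{3B\log\log n}{\bd}\Big)^{2m-2}
\le2e^{9\beta}(3\log\log n)^{2\beta}n^{-c_0/2}=n^{-c_0/2+o(1)}.
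\]
Since $e^{10m}=n^{o(1)}$, Lemma \ref{lem:hermite} applies with $\eta=o(1)$ after rescaling by $\bd$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:std}]
Let $\eta=Z\theta^*-y=W\theta^*-\xi$. Its coordinates are independent and sub-gaussian with variance parameter $\sigma^2+R^2\bd^2$. We have $f=\frac1nX^T\eta+(\frac1nW^T\eta-D\theta^*)$. Each coordinate of the first term is sub-gaussian with variance parameter $C/n$, because $\Psi_{jj}\le\Lambda$. Each coordinate of the second is an average of independent centered variables with bounded sub-exponential norms. Bernstein's inequality and a union bound give the claim for $f$.

Next, $\Xi=\frac1n(X^TW+W^TX)+(\frac1nW^TW-D)$. For fixed $s$-sparse unit vectors $u,u'$, the same reasoning and \eqref{RE} give $\mathbb P(|u^T\Xi u'|>x)\le Ce^{-cnx^2}$ for $0<x\le1$. Take $1/4$-nets of the unit spheres of the $s$-dimensional coordinate subspaces. They contain at most $(9p)^s$ points in all. A union bound over pairs shows that, with probability at least $1-C/n$, we have $|u^T\Xi u'|\le Cr$ for all $s$-sparse unit $u,u'$.

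Finally, split any $\Delta$ into blocks of $s$ coordinates in decreasing order of magnitude. The $\ell_2$-norms of the blocks sum to at most $|\Delta|_2+|\Delta|_1/\sqrt s$. The bound for $\Delta^T\Xi\Delta$ follows by bilinearity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Fix $j\le p$, $a\le p+1$ and $t\in\cT$. Let $\omega_i=e^{tZ_{ij}}$, and note that $u_i^T\bar\theta^*=\eta_i$ with $\eta=W\theta^*-\xi$. Then
\[
(S_j(t)\bar\theta^*)_a=\frac{A_3}{A_0}-\frac{A_1A_2}{A_0^2},
\]
where $A_0,A_1,A_2,A_3$ are the averages over $i$ of $\omega_i$, $\omega_iu_{ia}$, $\omega_i\eta_i$ and $\omega_iu_{ia}\eta_i$.

Since $|Z|_\infty\le2B$, we have $e^{-\beta}\le\omega_i\le e^\beta$. Also $|y_i|/\sqrt s\le BR+|\xi_i|$. So the summands of $A_0$, $A_1/B$, $A_2$ and $A_3/B$ have sub-exponential norms at most $Ce^\beta$. By Bernstein's inequality, with probability at least $1-C/n$, these four quantities are within $Ce^\beta\sqrt{\log(np)/n}$ of their means, simultaneously for all $j,a,t$. They and their means are then bounded by $Ce^\beta$, while $A_0$ and $\E A_0$ are at least $e^{-\beta}$. The mean value theorem gives
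\[
\big|(S_j(t)\bar\theta^*)_a-\kappa_a(t)\big|\le CBe^{6\beta}\sqrt{\frac{\log(np)}n}\le\frac\tau2,\qquad
\kappa_a(t)=\frac{\E A_3}{\E A_0}-\frac{\E A_1\,\E A_2}{(\E A_0)^2}.
\]

It remains to compute $\kappa_a(t)$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $(W,\xi)$. Then $\kappa_a(t)$ is the covariance of $u_{Ia}$ and $\eta_I$ under the probability measure with density proportional to $e^{tX_{Ij}}e^{tW_{Ij}}$. By (A4), the pair $(I,\xi_I)$ and the variables $W_{I1},\dots,W_{Ip}$ are mutually independent. They remain so under the new measure because its density factorizes.

Under the new measure, $W_{Ij}$ has variance $\psi_{\nu_j}''(t)$, and the other $W_{Il}$ keep their laws. The conditional law of $\xi_I$ given $I$ is also unchanged. By (A3), $\xi_I$ is therefore uncorrelated with every function of $I$ and has variance $\mathrm{Var}(\xi_1)$. Hence
\[
\kappa_j(t)=\theta_j^*\psi_{\nu_j}''(t),\qquad\kappa_a(t)=\theta_a^*\sigma_a^2\quad(a\le p,\ a\ne j),\qquad\kappa_{p+1}(t)=-\mathrm{Var}(\xi_1)/\sqrt s.
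\]
Subtracting the values at $t=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:design}
Let the rows of $X$ be i.i.d., centered and sub-gaussian with a fixed variance parameter. Suppose that the eigenvalues of their covariance matrix $\Sigma$ lie in a fixed compact subset of $(\lambda,\Lambda)$. Then \eqref{RE} holds with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Apply the net and block arguments from the proof of Lemma \ref{lem:std} to $\Psi-\Sigma$, with $k=\lceil s/r\rceil$ in place of $s$. Since $k\log(np)/n=O(r)$, with probability $1-o(1)$ we have
\[
|\Delta^T(\Psi-\Sigma)\Delta|\le C\sqrt r\,\Big(|\Delta|_2^2+\frac rs|\Delta|_1^2\Big)\qquad\text{for all }\Delta.
\]
Both inequalities in \eqref{RE} follow because $r\to0$.
\end{proof}

\end{document}
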